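# How Far Can the Accelerated Scaled-PSB Method Be Tuned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marumo's quasi-Newton method combines momentum, quartic regularization and a scaled Powell-symmetric-Broyden (PSB) update. In fixed dimension, and under Lipschitz gradients and Hessians, it finds an $\varepsilon$-stationary point with $O(\varepsilon^{-13/8})$ gradients. Finite-difference Newton methods need only $O(\varepsilon^{-3/2})$. We show that tuning cannot close this gap. Let the restart period, the regularization weight and the scaling parameter $\theta$ be arbitrary but constant during the run, and let the subproblems be solved exactly. In every dimension $d\ge3$, the method needs $\Omega(\varepsilon^{-25/16})$ iterations in the worst case before an averaged output is $\varepsilon$-stationary. The bound rises to $\Omega(\varepsilon^{-11/7})$ under Marumo's rule for $\theta$. It rises to $\Omega(\varepsilon^{-8/5})$ when $\theta\le\varepsilon^{3/5}$, which includes the classical PSB update. The last bound also holds, and is tight, for a variant that tests more averages and discards outer iterations that increase the objective.

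## 1. Introduction

We study the cost of finding an $\varepsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\varepsilon$, under the following assumption.

**Assumption 1.1.** The gradient and the Hessian of $f\colon\mathbb R^d\to\mathbb R$ are $1$-Lipschitz, and the initial point satisfies $f(x_0)-\inf f\le1$.

Other fixed constants affect only constant factors below, since $f$ can be multiplied by a scalar.

Marumo [1] obtained the bound $O(d^{1/4}\varepsilon^{-13/8})$ with a pure secant method, which learns curvature only from its own steps. Methods that probe the Hessian by finite differences achieve $O(d+d^{1/3}\varepsilon^{-3/2})$ [4]. Appendix C of [1] shows that $13/8$ is the best exponent that the *upper bound* proved there yields under power-law parameters. This leaves open whether the *method* reaches $3/2$ when it is tuned differently. No lower bound for general algorithms can settle the question, because $3/2$ is attainable in fixed dimension.

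The method has three parameters: the restart period $K$, the regularization weight $\sigma$ and the scaling parameter $\theta$. We let them depend arbitrarily on $\varepsilon$ and $d$, but keep them constant during the run. For exact subproblem solutions and averaged outputs, we prove the following in every fixed dimension $d\ge3$.

- Every choice of $(K,\sigma,\theta)$ needs $\Omega(\varepsilon^{-25/16})$ iterations. Tuning therefore closes at most half of the gap between $13/8$ and $3/2$.
- If $\theta$ is tied to $K$ as in [1], then $\Omega(\varepsilon^{-11/7})$ iterations are needed.
- If $\theta\le\varepsilon^{3/5}$, then $\Omega(\varepsilon^{-8/5})$ iterations are needed. This range contains the classical PSB update and, for small $\varepsilon$, the value $\theta=\Theta(\varepsilon^{5/8})$ used in [1].
- With a safeguard and more test points, the best complexity in that range is $\Theta(\varepsilon^{-8/5})$. The steps and the matrix update are unchanged.

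Two mechanisms drive the lower bounds. If the scaling forgets curvature quickly, a stiff direction oscillates permanently, and the quartic term then shortens the step in the other direction. If it forgets slowly, the objective can teach the method a large curvature and then remove it. The obsolete eigenvalue keeps the steps almost orthogonal to the gradient. The main difficulty is to teach this eigenvalue again and again, starting from $B_0=O$, when the method chooses every step.

**Notation.** Norms are Euclidean or spectral. The symbols $c$, $C$, $O(\cdot)$ and $\asymp$ involve positive absolute constants, except that asymptotic statements for fixed $d$ may depend on $d$. In the plane, we write $x_k=(X_k,Z_k)$ for an iterate and $s_k=(\xi_k,\zeta_k)$ for a step.

## 2. Related work

**Complexity bounds for general methods.** The rate $O(d^{1/4}\varepsilon^{-13/8})$ is due to Jiang, Mokhtari and Patitucci [2]. Reusing finite-difference curvature gives the exponent $3/2$ in fixed dimension [3, 4, 5]. Wu et al. [6] proved that the factor $d^{1/3}$ is necessary when $d$ is at least logarithmic in $1/\varepsilon$ and the Hessian norm is unrestricted. In high dimension the optimal exponent is $7/4$ [7, 8]. None of these results gives a lower bound above $\varepsilon^{-3/2}$ in fixed dimension. Our upper bound does not compete with [3, 4, 5]; its purpose is to show that our main construction is sharp.

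**Slow examples for particular methods.** We prescribe derivatives along a run and then interpolate, following Cartis, Gould and Toint [9]. Examples for frameworks with general model Hessians, such as [10], may choose those matrices freely. Here every matrix must come from the PSB recursion. Dai [11] constructed a nonconvergent run of BFGS with line searches.

**Overestimated curvature.** Powell [13] showed on a planar quadratic that DFP corrects an excessively large initial eigenvalue very slowly. Our stalling phase uses the same effect. A single use does not last long enough for our bounds, so we must regenerate the eigenvalue. The oscillation that does this resembles self-stabilization at the edge of stability [14].

## 3. Algorithm and main results

Fix an integer $K\ge1$, a weight $\sigma>0$ and $\theta\in[0,1)$. Put $\tau=2\theta/(1+\theta)$. We number the inner iterations consecutively and write
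$$j=k\bmod K,\qquad \beta_k=\frac{j}{j+1},\qquad g_k=\nabla f(x_k),\qquad y_k=g_{k+1}-g_k.$$
An index with $j=0$ is a *restart*, and the $K$ steps that begin there form an *outer iteration*. From $B_0=O$ and $p_0=0$, the method computes
$$
\begin{aligned}
q_k&=2g_k+\beta_kp_k,\\
s_k&\in\operatorname*{argmin}_s\Big\{\langle q_k,s\rangle+\tfrac12\langle B_ks,s\rangle+\tfrac\sigma4\|s\|^4\Big\},\\
x_{k+1}&=x_k+s_k,\qquad p_{k+1}=\beta_kp_k+g_k+g_{k+1},\qquad r_k=y_k-B_ks_k,\\
B_{k+1}&=(1-\tau)\Big(B_k+\frac{r_ks_k^\top+s_kr_k^\top}{\|s_k\|^2}-\frac{\langle r_k,s_k\rangle}{\|s_k\|^4}s_ks_k^\top\Big).
\end{aligned}\tag{3.1}
$$
The correction to $B_k$ is omitted if $s_k=0$. Unrolling the recursion gives
$$q_k=g_k+\frac1{j+1}\sum_{i=0}^j(2i+1)g_{k-j+i}.$$
Thus $q_k/(j+2)$ is a convex combination of gradients from the current outer iteration.

Algorithm 1 of [1], with constant parameters, is the case $K=\lfloor\kappa\rfloor$ and $\theta=d/\kappa^5$. Exact minimizers meet its subproblem condition for every tolerance. The choice $\theta=0$ gives Powell's update [12].

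The *test points* of outer iteration $t$ are
$$\bar x_{t,m}=\frac1{m(m+1)}\Big(\sum_{i=0}^{m-1}(2i+1)x_{tK+i}+m\,x_{tK+m}\Big),\qquad K/2\le m\le K.$$
The same average of the gradients equals $p_{tK+m}/(m+1)$. Only $m=K$ is tested in [1], so admitting the other points strengthens the lower bounds.

The *safeguarded method* makes one change. If an outer iteration increases $f$, the next one starts from the same point as the discarded one, but keeps the updated matrix.

**Theorem 3.1.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $d\ge3$ and $0<\varepsilon\le\varepsilon_0$, and fix $(K,\sigma,\theta)$. In each case below, there is a pair $(f,x_0)$ satisfying Assumption 1.1 for which no test point of (3.1) available within $n$ inner iterations is $\varepsilon$-stationary:

- **(a)** $n=c\,\varepsilon^{-25/16}$, for arbitrary parameters;
- **(b)** $n=c\,\varepsilon^{-11/7}$, if $\theta\ge(K+1)^{-5}$, as in [1];
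- **(c)** $n=c\,\varepsilon^{-8/5}$, if $\theta\le\varepsilon^{3/5}$.

Part (c) also holds for the safeguarded method.

**Theorem 3.2.** Let $0<\varepsilon\le1$ and $d\le\varepsilon^{-3/14}$. There are parameters, depending only on $d$ and $\varepsilon$ and with $\theta\le\varepsilon^{3/5}$, for which the following holds. Under Assumption 1.1, the safeguarded method finds an $\varepsilon$-stationary test point within $O(d^{1/5}\varepsilon^{-8/5})$ function and gradient evaluations.

We use two sets of identities throughout. With $\lambda_k=\sigma\|s_k\|^2$, optimality of $s_k$ gives
$$(B_k+\lambda_kI)s_k=-q_k,\qquad p_{k+1}=r_k-\lambda_ks_k.\tag{3.2}$$
The model value at any $s$ exceeds that at $s_k$ by
$$\tfrac12\langle(B_k+\lambda_kI)(s-s_k),s-s_k\rangle+\tfrac\sigma4(\|s\|^2-\|s_k\|^2)^2.$$
All our examples have $B_k+\lambda_kI\succ0$, so their subproblems have unique minimizers.

Next, let $P_k$ be the orthogonal projector onto $s_k^\perp$. If $G$ is symmetric and $Gs_k=y_k$, the classical PSB error formula [15] becomes
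$$B_{k+1}-G=(1-\tau)P_k(B_k-G)P_k-\tau G.\tag{3.3}$$
In particular, $B_{k+1}s_k=(1-\tau)y_k$.

## 4. Lower bounds

We work with rescaled functions. Let $Q$ be large and $R\ge Q^5$. Below, $o(1)$ tends to zero as $Q\to\infty$, uniformly in the parameters and in $k$.

Call $F\colon\mathbb R^3\to\mathbb R$, with its initial point, *hard* if
$$F(x_0)-\inf F=O(R^3),\qquad \|\nabla^2F\|=O(R),\qquad \nabla^2F\text{ is }O(1)\text{-Lipschitz},\tag{4.1}$$
and $\|\nabla F\|\ge c$ at all test points available within $cQR^3$ inner iterations. Call it *monotone* if no outer iteration completed in that time increases $F$. This section proves the following statement.

**Proposition 4.1.** Let $Q$ exceed an absolute constant. If $\theta\le Q^{-6}$ or $K>Q$, a monotone hard function exists. If $KQ\le32\theta R$, a hard function exists.

The proof distinguishes cases by $h=(K/\sigma)^{1/3}$, the typical step length on a linear function of slope one. The threshold involves a large absolute constant $C_0$. The implied constants in Sections 4.3 and 4.4, and in their proofs, do not depend on $C_0$.

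### 4.1. Tools

A *trajectory* is a finite planar sequence $(x_k,f_k,g_k,H_k)$ in which $s_k\ne0$ is computed from $g_0,\dots,g_k$ by (3.1), with $B_k+\lambda_kI\succ0$. Unless stated otherwise, $f_0=0$ and $f_{k+1}=f_k+\frac12\langle g_k+g_{k+1},s_k\rangle$.

**Lemma 4.2.** Suppose that a trajectory has $\langle s_k,e\rangle\ge\|s_k\|/2$ for a fixed unit vector $e$. Suppose also that $|f_k|=O(R^3)$, $\|g_k\|=O(R^2)$, $\|H_k\|=O(R)$, and
$$
\begin{gathered}
H_{k+1}-H_k=O(\|s_k\|),\qquad y_k-H_ks_k=O(\|s_k\|^2),\\
f_{k+1}-f_k-\tfrac12\langle g_k+g_{k+1},s_k\rangle=O(\|s_k\|^3).
\end{gathered}\tag{4.2}
$$
For each constant $r\in(0,1)$, there is an $F$ satisfying (4.1) on which the method generates the points $(x_k,0)$ with values $f_k$. Moreover, $\|\nabla F(x,0)\|\ge1$ whenever $x$ is at distance at least $r$ from all $x_k$. If in addition
$$\|g_k+H_kv\|\ge\tfrac12\quad\text{for all }k\text{ and all }\|v\|\le\tfrac1{10},\tag{4.3}$$
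then $r$ can be chosen so that $\|\nabla F(x,0)\|\ge1/4$ for all $x\in\mathbb R^2$.

See Appendix A.1 for the proof.

For a trajectory, let $u_k$ be $s_{k-1}/\|s_{k-1}\|$ rotated by $\pi/2$, and let $\phi_k$ be the angle from $s_{k-1}$ to $s_k$. Put $b_k=\langle B_ku_k,u_k\rangle$ and $W_k=\|y_{k-1}\|/\|s_{k-1}\|$. We have $\|B_ks_{k-1}\|\le\|y_{k-1}\|$ and $b_{k+1}=(1-\tau)\langle B_ku_{k+1},u_{k+1}\rangle$. Hence
$$\|B_k-b_ku_ku_k^\top\|\le2W_k,\qquad |b_{k+1}-(1-\tau)b_k\cos^2\phi_k|\le3W_k|\sin\phi_k|.\tag{4.4}$$

The next lemma prescribes the state after the first outer iteration.

**Lemma 4.3.** Let $H>0$ and $z\ge0$. There is an initial point $Z_0\le2z+CK^2\sqrt{H/\sigma}$ from which the method, applied to $HZ^2/2$ on the line, produces $Z_0>\dots>Z_K=z$. If $z=0$, then $\sigma Z_{K-1}^2\ge H$.

*Proof.* Here $B_k=(1-\tau)H$ after each nonzero step. Define the iterates with this value for all $k\ge1$; they depend continuously on $Z_0>0$. While they are nonnegative, they decrease strictly and
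$$2HZ_k\le q_k\le2KHZ_0.$$
Each step then has length at most $(2KHZ_0/\sigma)^{1/3}$. So $\min_{k\le K}Z_k>z$ when $Z_0=2z+5K^2\sqrt{H/\sigma}$. For small $Z_0$ we have $Z_1<0$. Some intermediate $Z_0$ makes the minimum equal to $z$, and it is attained at $k=K$.

If $z=0$, the last step has length $Z_{K-1}$, and (3.2) gives $H+\lambda_{K-1}\ge2H$. ∎

### 4.2. Extreme step lengths and long outer iterations

**Lemma 4.4.** If $h\le C_0/Q$, or if $K\le Q$ and $h\ge1$, a monotone hard function exists.

*Proof.* Take $g_k=-e_1$ and $H_k=O$. Then $B_k=O$ and $\xi_k=((j+2)/\sigma)^{1/3}\le2h$. If $h\le C_0/Q$, then $QR^3$ steps lower $f_k$ by at most $2C_0R^3$.

Now let $K\le Q$ and $h\ge1$. If $\sigma\le1$, all steps have length at least one, and $f_k\equiv0$ satisfies (4.2). Otherwise, set $f_{k+1}=f_k-\xi_k+\rho\xi_k^3$, where $\rho=\sum\xi_k/\sum\xi_k^3\le4$ and the sums run over one outer iteration. Then $f_k=0$ at restarts, and $|f_k|\le2Kh\le2Q^2$.

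In every case Lemma 4.2 applies with (4.3). ∎

**Lemma 4.5.** If $K>Q$ and $h>C_0/Q$, a monotone hard function exists.

The proof, in Appendix A.2, bends each outer iteration so that its averages lie away from the iterates. It remains to treat
$$K\le Q,\qquad C_0/Q<h<1,\tag{4.5}$$
which implies $K\le\sigma\le Q^4$.

### 4.3. Fast forgetting

**Lemma 4.6.** If (4.5) holds and $\tau\ge1/Q$, a hard function exists.

*Proof.* Let $H=\sigma/\tau\in[1,Q^5]$ and
$$F(X,Z,w)=HZ^2/2+\omega(Z)\sin w,$$
where $\omega$ is smooth, supported in $[-1/4,1/4]$, and has $\omega(0)=1$. Start at $w=0$, with $Z_0$ from Lemma 4.3 for $z=1/2$. The initial gap is $O(Q^{10})$. The test points of the first outer iteration have $Z\ge1/2$, so their gradient norm is at least $1/2$.

Suppose that $Z_k=\pm1/2$ and $\beta_kp_k=0$, as is the case at $k=K$. Since $(1-\tau)H+\sigma=H$, the step is $\mp1$, and $p_{k+1}=0$. The iterates therefore alternate forever. All later test points have $Z=0$, where $\partial_wF=1$. ∎

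**Lemma 4.7.** If (4.5) holds, $\tau<1/Q$ and $KQ\le32\theta R$, a hard function exists.

The example is the convex quadratic $-X+KQZ^2/(2\tau)$, flattened for large $X$. Appendix A.3 shows that $Z_k$ never stops oscillating and that $X_k$ advances by only $O(1/Q)$ per step.

### 4.4. Slow forgetting

Assume (4.5) and $\theta\le Q^{-6}$. Define
$$\gamma=(Qh)^{-3/4},\qquad \bar b=\gamma Q^5,\qquad \bar\lambda=K/h.$$
Here $\bar b$ is the size of the obsolete eigenvalue, and $\bar\lambda$ is the typical value of $\lambda_k$ on a unit slope. Substitution gives
$$Q^{-3/4}\le\gamma\le C_0^{-3/4},\quad \frac{\bar\lambda}{\bar b}\le Q^{-3},\quad \frac{\bar\lambda^2}{h\bar b}\le\gamma^3,\quad \frac{h\bar b}{\bar\lambda}\le Q^{17/4},\quad \frac\sigma{\bar b}\le\frac1Q.\tag{4.6}$$

Write $B_k=\begin{pmatrix}A_k&D_k\\D_k&S_k\end{pmatrix}$. Much of the trajectory follows a valley described by
$$g_k=(-1,v_k),\qquad H_k=\operatorname{diag}(0,\Gamma_k),\qquad v_{k+1}=v_k+\Gamma_k\zeta_k+\delta_k.\tag{4.7}$$
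We choose the curvature $\Gamma_k$ and the kicks $\delta_k$, subject to $|\Gamma_{k+1}-\Gamma_k|\le\xi_k$ and $\delta_k=O(Q^{-3})$. Two kinds of restart in this valley are distinguished.

- A restart is *clean* if $v_k=A_k=D_k=0$.
- A restart is a *seed* if $A_k=0$, $0\le v_k\le Q^{-3}$, $Q^{-5}\le D_k\le Q^{-1/2}$ and $|\Gamma_k-S_k|\le4\bar\lambda$.

An extension of a trajectory is *admissible* if it satisfies (4.2) and (4.3), its steps make an angle $o(1)$ with $e_1$, its values $f_k$ decrease, and $\|g_k\|+\|H_k\|=O(Q^5)$. Its *cost* is the total decrease of $f_k$.

**Lemma 4.8 (teaching).** From a seed with $1.1\bar b\le S_k\le2\bar b$, there is an admissible extension of cost $O(Q^5)$ that ends at a clean restart with $S=(2+o(1))\bar b$.

**Lemma 4.9 (stalling).** From a clean restart with $\Gamma_k=0$ and $1.9\bar b\le S_k\le2.1\bar b$, there is an admissible extension of cost $O(Q^5)$ with at least $cQ^6$ steps. It ends at a clean restart with $\Gamma=0$ and $1.3\bar b\le S\le S_k$.

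These lemmas are proved in Appendices A.4 and A.5. We now alternate them.

**Lemma 4.10.** If (4.5) holds and $\theta\le Q^{-6}$, a monotone hard function exists.

*Proof.* Let the first outer iteration move along the $Z$-axis as in Lemma 4.3, with $H=1.5\bar b$, $z=0$ and $H_k=\operatorname{diag}(0,H)$. Replace its final gradient by $g_K=-e_1$. By (4.6), the last step has length between $\sqrt Q$ and $CQ^4$. So (4.2) and (4.3) hold. Moreover,
$$A_K=0,\qquad S_K=(1-\tau)H,\qquad D_K=(1-\tau)/\|s_{K-1}\|,$$
which makes this restart a seed. So far the gradients are $O(Q^9)$ and the cost is $O(Q^{13})$. Apply Lemma 4.8.

After a clean restart, and in the absence of kicks, the method moves along $e_1$ whatever $\Gamma_k$ is. The only change in $B_k$ is the factor $1-\tau$. We can thus move $\Gamma$ by $O(\bar b)$ in $O(\bar b/h)$ steps, at cost $O(\bar b)$. Meanwhile $S$ loses a fraction $O(\tau\bar b/h)=O(1/C_0)$ of its value.

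An *episode* lowers $\Gamma$ to zero and applies Lemma 4.9. If $S\ge2\bar b$ afterwards, the episode ends. Otherwise, raise $\Gamma$ by $\xi_k$ per step until the first restart with $\Gamma\ge S$, and use the kick $\delta_k=Q^{-3}$ on the last step. This produces a seed, and Lemma 4.8 completes the episode.

Each episode starts and ends at a clean restart with $1.99\bar b\le S\le2.01\bar b$. It costs $O(Q^5)$ and has at least $cQ^6$ steps. Take $\lceil R^3/Q^5\rceil$ episodes and apply Lemma 4.2 with $e=(1,-1)/\sqrt2$. ∎

Lemmas 4.4–4.7 and 4.10 cover all cases of Proposition 4.1.

**Remark 4.11.** In Lemmas 4.4, 4.7 and 4.10, the gradient is bounded away from zero on the whole convex hull of the iterates. Only Lemmas 4.5 and 4.6 use the particular test points.

### 4.5. Oracle complexity

*Proof of Theorem 3.1.* Given a hard $F$, let $f(x)=F(Rx)/(CR^3)$, independent of any coordinates beyond the third. Then Assumption 1.1 holds. The scaling preserves (3.1), apart from a change of $\sigma$, which is arbitrary. The gradient norm at the test points is at least $c/(CR^2)$. This exceeds $\varepsilon$ for $R=c'\varepsilon^{-1/2}$ with a small constant $c'\le1$.

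It remains to choose $Q$ in Proposition 4.1.

- For (a), take $Q=R^{1/8}$. If $K\le Q$ and $\theta>Q^{-6}$, then $KQ\le\theta R$.
- For (b), take $Q=R^{1/7}$. If $K\le Q$, then $\theta\ge(2Q)^{-5}$, so $KQ\le32\theta R$.
- For (c), take $Q=R^{1/5}$, so that $\theta\le Q^{-6}$. The function is monotone, so the safeguard is never triggered.

The three values of $QR^3$ give the stated bounds. ∎

## 5. A matching upper bound for slow forgetting

The analysis in [1] charges the objective for the squared residuals $\|r_k\|^2/\|s_k\|^2$. We charge it only for $\langle r_k,s_k\rangle$ and $\langle r_k,s_{k+1}\rangle$, which a trace argument controls more tightly.

*Proof of Theorem 3.2.* Let $R=C_1\varepsilon^{-1/2}$, with $C_1\ge3$ fixed below, and let $F(x)=R^3f(x/R)$. Then $\|\nabla^2F\|\le R$, the Hessian is $1$-Lipschitz, and the initial gap is at most $R^3$. Run $T=\lceil R^3\rceil$ outer iterations on $F$ with
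$$K=\lceil(dR)^{1/5}\rceil,\qquad \sigma=K^4,\qquad \theta=\frac1{KR}.$$
We have $\theta\le\varepsilon^{3/5}$, $\tau\le1/2$ and $d\le K^{3/2}$.

For outer iteration $t$, define $\ell_t$ by $\ell_t^4=K^3\sum\|s_k\|^4$. Its path length is at most $\ell_t$. Let $\bar\ell$ be the mean of the $\ell_t$.

*Matrix errors.* Let $G_k$ be the mean Hessian along step $k$, and let $E_k=B_k-G_k$, so that $r_k=-E_ks_k$. Define
$$\Pi_0=RI,\qquad \Pi_{k+1}=(1-\tau)P_k\Pi_kP_k+\omega_kI,\qquad \omega_k=\tau R+\|G_{k+1}-G_k\|.$$
By (3.3), $-\Pi_k\preceq E_k\preceq\Pi_k$. Counting also the returns caused by the safeguard, we get
$$\Sigma:=R+\sum\omega_k\le T(3+2\bar\ell).$$

Put $\hat s_k=s_k/\|s_k\|$, with $\hat s_k=0$ if $s_k=0$. Let $\nu_k=\langle\Pi_k\hat s_k,\hat s_k\rangle$ and $\rho_k=\|E_k\hat s_k\|$. Taking traces and norms in the recursion gives $\sum\nu_k\le d\Sigma$ and $\sum\|\Pi_k\|\le\Sigma/\tau$.

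Write $\|a\|_\Pi^2=\langle\Pi a,a\rangle$. We have $|\langle E_ka,b\rangle|\le\|a\|_{\Pi_k}\|b\|_{\Pi_k}$, and therefore $\rho_k^2\le\|\Pi_k\|\nu_k$. Consequently,
$$\sum\rho_k\le\Sigma\sqrt{d/\tau}\le K^3\Sigma.\tag{5.1}$$
Splitting $\hat s_{k+1}$ along $\hat s_k$ and $s_k^\perp$ also gives
$$|\langle E_k\hat s_k,\hat s_{k+1}\rangle|\le\sqrt{\nu_k}\,\big(\sqrt{\nu_k}+\sqrt{2\nu_{k+1}}\big).\tag{5.2}$$

*Path lengths.* The trapezoid inequality [16, Lemma 3.2] states that
$$F(x_k+s_k)-F(x_k)\le\tfrac12\langle p_{k+1}-\beta_kp_k,s_k\rangle+\tfrac1{12}\|s_k\|^3.$$
Sum it over outer iteration $t$ and substitute (3.2). Since $\beta_k\le1-1/K$, Hölder's inequality bounds the terms containing $\lambda$ by $-\frac\sigma{2K}\sum\|s_k\|^4=-\ell_t^4/2$.

Let $V_t$ be the sum of $\nu_k$ over this outer iteration. Let $\Delta_t\ge0$ be its decrease of $F$, taken as zero if it is discarded. Using (5.2) and $\|s_k\|^2\le K^{-3/2}\ell_t^2$, we obtain
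$$\tfrac12\ell_t^4\le\Delta_t+CK^{-3/2}V_t\ell_t^2+\tfrac1{12}\ell_t^3.$$
Hence $\ell_t\le C(1+\Delta_t^{1/4}+K^{-3/4}V_t^{1/2})$. The safeguard ensures $\sum\Delta_t\le R^3\le T$. Averaging over $t$ gives $\bar\ell\le C(1+\sqrt{3+2\bar\ell})$, so $\bar\ell=O(1)$.

*A good test point.* By (5.1), some outer iteration has both $\ell_t=O(1)$ and $\sum\rho_k=O(K^3)$. Some step in its second half has both $\|s_k\|=O(1/K)$ and $\rho_k=O(K^2)$. There (3.2) gives $\|p_{k+1}\|=O(K)$, so the corresponding averaged gradient is $O(1)$. By Taylor expansion at the test point, this average differs from the gradient there by at most $\ell_t^2/2$.

Thus $\|\nabla f\|=O(R^{-2})\le\varepsilon$ at a test point, provided that $C_1$ is large. The number of evaluations is $O(KT)=O(d^{1/5}\varepsilon^{-8/5})$. ∎

## 6. Discussion

With constant parameters, the accelerated scaled-PSB method is polynomially slower than finite-difference Newton methods, already in dimension three. The analysis in [1] balances an error caused by forgetting against an error caused by Hessian drift. Each of the two corresponds to a real obstruction along the method's own steps.

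The result is sharp only for the safeguarded method with $\theta\le\varepsilon^{3/5}$. For Algorithm 1 of [1] with constant parameters, the best exponent lies in $[11/7,13/8]$. With $\theta$ free, it lies in $[25/16,13/8]$. We have not determined either value, or the dependence on $d$.

The lower bounds do not cover parameters that change during a run, as in adaptive or doubling schemes. Also, the tuning in Theorem 3.2 uses $\varepsilon$ and the constants of Assumption 1.1.

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 4.2

We use Whitney's extension theorem in the following form [17, Chapter VI, Theorem 4]. Attach a quadratic polynomial $T_a$ to each point $a$ of a closed planar set. Suppose that, for $i=0,1,2$,
$$\|\nabla^iT_a(a)\|\le A,\qquad \|\nabla^i(T_a-T_b)(a)\|\le A\|a-b\|^{3-i}.$$
Then these are the Taylor polynomials of a $C^2$ function on $\mathbb R^2$. Its derivatives of order at most two, and the Lipschitz constant of its Hessian, are bounded by $CA$.

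Let $T_k$ have the derivatives $(f_k,g_k,H_k)$ at $x_k$. By (4.2), $\nabla^i(T_{k+1}-T_k)(x_k)=O(\|s_k\|^{3-i})$. For $a<b$, the path from $x_a$ to $x_b$ has length at most $2\|x_b-x_a\|$. Telescoping therefore gives $\nabla^i(T_b-T_a)=O(\|x_b-x_a\|^{3-i})$ at both endpoints. Apply the theorem to the polynomials $R^{-3}T_k(R\,\cdot)$ and scale back. We obtain an interpolant $F_0$ satisfying (4.1).

Let $\omega$ be the indicator of $\{x:\min_k\|x-x_k\|\ge r/2\}$, mollified at radius $r/4$, and set
$$F(x,w)=F_0(x)+\omega(x)\sin w.$$
Then (4.1) still holds. Since $\omega$ vanishes near the iterates and $\lambda_k>0$, the run stays in the plane $w=0$. At distance at least $r$ from the iterates, $\partial_wF(x,0)=1$. For $\|v\|\le r$, we have $\nabla F_0(x_k+v)=g_k+H_kv+O(r^2)$, which proves the last claim. ∎

### A.2. Proof of Lemma 4.5

Put $\gamma=\sigma/K^4=(Kh)^{-3}\le1$, and let $\eta>0$ be a small constant. Fix a smooth nondecreasing $\varphi$ that equals $-1$ on $(-\infty,0.05]$ and $1$ on $[0.1,\infty)$. During outer iteration $t$, let $a(X)=(-1)^t\varphi(X-X_{tK})$. With $\varrho_0=0$, prescribe
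$$
\begin{gathered}
g_k=\gamma\big(-1+\varrho_k,\,-\eta a(X_k)\big),\qquad
H_k=-\gamma\begin{pmatrix}\varrho_k&\eta a'(X_k)\\\eta a'(X_k)&0\end{pmatrix},\\
\varrho_{k+1}=(1-\xi_k)\varrho_k-\eta a'(X_k)\zeta_k.
\end{gathered}
$$
We show by induction that $\varrho_k=O(\eta^2)$ and $\|B_k\|=O(K\gamma)$.

Under these bounds, $\|B_k\|=O(K^{-1/3})\,\sigma^{1/3}\|q_k\|^{2/3}$. So (3.2) gives
$$\xi_k=(1+O(\eta^2)+o(1))\frac{(j+2)^{1/3}}{K^{4/3}},\qquad \frac{\zeta_k}{\eta\xi_k}=\bar a_k+O(\eta^2)+o(1),$$
where $\bar a_k$ is the average of $a$ with the weights in $q_k$. In particular $|\zeta_k|\le2\eta\xi_k$, which preserves the bound on $\varrho_k$.

Use the coordinates $(X-X_{tK},(-1)^t(Z-Z_{tK})/\eta)$, and put $u=j/K$. Up to an error $O(\eta^2)+o(1)$, the iterates follow the curve from the origin given by
$$\mathsf X(u)=\tfrac34u^{4/3},\qquad \frac{d\mathsf Z}{d\mathsf X}=\frac2{u^2}\int_0^uv\,\varphi(\mathsf X(v))\,dv.$$
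Since $\mathsf X(1)>0.1$, consecutive pieces of $a$ join smoothly, and (4.2) holds. The slope of the curve is nondecreasing. It equals $-1$ near $u=0$ and is positive at $u=1/2$. Each outer iteration thus turns by at least $\eta/2$, and so has $\sum\sin^2\phi_k\ge c\eta^2/K$.

We have $W_k=O(\eta\gamma)$ and $b_1=0$. By (4.4) and Young's inequality, $m_k=\max\{|b_k|-K\gamma,0\}$ satisfies
$$m_{k+1}\le m_k\cos^2\phi_k+C\eta^2\gamma/K.$$
One outer iteration therefore maps $m$ to at most $(1-c\eta^2/K)m+C\eta^2\gamma$. Hence $m_k=O(K\gamma)$, and the induction closes.

Up to the same error, a test point equals $2u^{-2}\int_0^uv\,(\mathsf X(v),\mathsf Z(v))\,dv$ for some $u\in[1/2,1]$. By Jensen's inequality, these averages lie strictly above the curve. Their first coordinate lies strictly between $0$ and $3/4$. Both statements are uniform in $u$, by compactness. For small $\eta$ and large $Q$, every test point is thus at distance at least $c\eta$ from all iterates.

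Each outer iteration lowers $f_k$ by a positive amount that is $O(1)$. Take $\lceil R^3\rceil$ of them and apply Lemma 4.2 with $r=c\eta$. ∎

### A.3. Proof of Lemma 4.7

The Hessian of $-X+KQZ^2/(2\tau)$ has norm at most $32R$. Measure lengths in units of $l=\sqrt{KQ/\sigma}$ and values in units of $KQl^2$. Then $\sigma=1$, and the function is $-\gamma X+Z^2/(2\tau)$, where
$$\vartheta:=K\gamma=(Qh)^{-3/2}\le C_0^{-3/2}.$$
We show that $0<\xi_k=O(\vartheta)$ for all $k$. In the original units this is $O(1/Q)$. We may then flatten the linear term beyond $X=CR^3$ without affecting the first $QR^3$ steps.

Let $Y=\tau^{-1/6}$. Choose $X_0=0$ and $Z_0<0$ with $2\|g_0\|=Y^3$. Then $|Z_0|\le\sqrt\tau$ and $\|s_0\|=Y$. The initial quadratic term is at most $Q^4$ in the original units. Write
$$s_k=\|s_k\|(\sin\alpha_k,(-1)^k\cos\alpha_k),\qquad Z_k=(-1)^{k-1}m_k,\qquad \langle p_k,e_2\rangle=(-1)^{k-1}\pi_k.$$
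For $k\ge1$, (3.3) gives $B_k=(\tau^{-1}-1)e_2e_2^\top-a_ku_ku_k^\top$, where
$$0\le a_1\le4\gamma^2,\qquad a_{k+1}=(1-\tau)\big(a_k\cos^2(\alpha_k+\alpha_{k-1})+\sin^2\alpha_k\big).\tag{A.1}$$
Equations (3.1) and (3.2) become
$$(\lambda_k-a_k\cos^2\alpha_{k-1})\sin\alpha_k=\frac{(j+2)\gamma}{\|s_k\|}+a_k\cos\alpha_k\cos\alpha_{k-1}\sin\alpha_{k-1},\tag{A.2}$$
$$\pi_{k+1}=\|s_k\|\big[(1-\lambda_k)\cos\alpha_k+a_k\sin(\alpha_k+\alpha_{k-1})\sin\alpha_{k-1}\big],\tag{A.3}$$
$$m_{k+1}=m_k+\tau(\pi_{k+1}+\beta_k\pi_k),\qquad \|s_k\|\cos\alpha_k=m_k+m_{k+1}.\tag{A.4}$$
Both $m_1$ and $\tau\pi_1$ equal $(1+o(1))Y$. We prove by induction that
$$0.49\le m_k\le2Y,\qquad a_k\le0.4,\qquad 0<\alpha_{k-1}\le20\vartheta,$$
and that $\tau\pi_k=o(m_k)$ for $k\ge2$.

*The step.* Combining (A.3) and (A.4) gives
$$(1-\tau+\tau\lambda_k)\|s_k\|\cos\alpha_k=2m_k+\tau\beta_k\pi_k+O(\tau)\|s_k\|.$$
Hence $\|s_k\|\ge0.97$ and $\lambda_k-a_k\ge0.54$. Now (A.2) gives $|\sin\alpha_k|\le19\vartheta$. The last display forces $\cos\alpha_k>0$, and then (A.2) gives $0<\alpha_k\le20\vartheta$.

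It follows that $\|s_k\|=O(m_k)$, $\tau\lambda_k=o(1)$ and $\tau\pi_{k+1}=o(m_k)$. Thus $m_2=(1+\beta_1+o(1))Y$. For $k\ge2$,
$$m_{k+1}=(1+o(1))m_k,\qquad \|s_k\|=(2+O(\vartheta^2)+o(1))m_k.$$

*The amplitude.* Let $k\ge3$. If $m_k\le0.495$, then $\lambda_{k-1},\lambda_k<1$. So $\pi_k$ and $\pi_{k+1}$ are positive, and $m_{k+1}>m_k$. If $m_k\ge1$, both are negative, and $m_{k+1}<m_k$. The bounds on $m_k$ therefore persist.

*The matrix.* For $k\ge3$, compare (A.2) at $k$ and $k-1$. The factor $j+2$ grows by at most $3/2$, and $0.4/0.54<0.75$. Hence $\alpha_k\le2.5\alpha_{k-1}$, and
$$\sin^2(\alpha_k+\alpha_{k-1})\ge0.99\,(1.8\alpha_k^2+\alpha_{k-1}^2).$$
Whenever $a_k\ge0.38$, (A.1) then gives $a_{k+1}\le a_k+(\alpha_k^2-\alpha_{k-1}^2)/3$, which telescopes. Any single step raises $a_k$ by $O(\vartheta^2)$. So $a_{k+1}\le0.38+O(\vartheta^2)\le0.4$, and the induction closes.

Finally, (A.2) gives $0.54\,\xi_k\le2\vartheta+0.41\,\xi_{k-1}$ for $k\ge3$, and $\xi_k=O(\vartheta)$ for $k\le2$. Thus $\xi_k=O(\vartheta)$ for all $k$. ∎

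### A.4. Proof of Lemma 4.8

Let $\pi_k=\langle p_k,e_2\rangle$ and $\mu_k=\Gamma_k-S_k$. In the valley (4.7), equations (3.1) and (3.2) give
$$(\lambda_k+A_k)\xi_k+D_k\zeta_k=j+2,\qquad (\lambda_k+S_k)\zeta_k=-(2v_k+\beta_k\pi_k+D_k\xi_k),\tag{A.5}$$
$$\pi_{k+1}=(\mu_k-\lambda_k)\zeta_k-D_k\xi_k+\delta_k,\qquad v_{k+1}=-v_k-\beta_k\pi_k+\pi_{k+1},\tag{A.6}$$
$$D_{k+1}\xi_k=(1-\tau)(v_{k+1}-v_k)-S_{k+1}\zeta_k,\qquad A_{k+1}\xi_k=-D_{k+1}\zeta_k,\tag{A.7}$$
$$\frac{S_{k+1}}{1-\tau}=S_k+\frac{2\langle r_k,e_2\rangle\zeta_k}{\|s_k\|^2}-\frac{\langle r_k,s_k\rangle\zeta_k^2}{\|s_k\|^4},\tag{A.8}$$
where $r_k=(-A_k\xi_k-D_k\zeta_k,\ \pi_{k+1}+\lambda_k\zeta_k)$.

**Step 1: forward motion.** Put
$$h_*=\sigma^{-1/3}\ge Q^{-4/3},\qquad \bar\zeta=(\gamma h^3/\bar\lambda)^{1/2},\qquad \bar v=\bar b\bar\zeta.$$
Both $\bar\lambda\bar\zeta^2/h_*$ and $\bar\zeta^2/h_*^2$ are at most $\gamma h^2K^{1/3}\le Q^{-5/12}$. Every state below has $S_k\asymp\bar b$ and
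$$|v_k|+\beta_k|\pi_k|=O(\bar v),\qquad D_k=O(\bar\lambda\bar\zeta/h_*),\qquad A_k=O(\bar\lambda\bar\zeta^2/h_*^2).\tag{A.9}$$
The three scales are at least $1$, $Q^{-1/2}$ and $Q^{-1}$, so seeds satisfy (A.9).

Eliminating $\zeta_k$ from (A.5) shows that $z=\xi_k/h_*$ solves $((1+o(1))z^2+o(1))z=j+2+o(1)$. Therefore
$$\xi_k=(1+o(1))(j+2)^{1/3}h_*,\qquad \zeta_k=o(\xi_k),\qquad B_k+\lambda_kI\succ0.$$
In particular $\xi_k\le2\xi_{k-1}$, $\lambda_k\le2\bar\lambda$ and $\delta_k=O(\|s_k\|^2)$. Over one outer iteration,
$$\tfrac12Kh\le\sum\xi_k\le2Kh,\qquad \sum\lambda_k\ge\tfrac12K\bar\lambda,\qquad \sum\xi_k^{-2}\asymp K/h^2.\tag{A.10}$$

**Step 2: the oscillation.** Take $\delta_k=0$. Assume for now that $|\mu_k|\le5\bar\lambda$ and $|v_k|=O(\bar v)$; Step 3 maintains both.

From a seed at index $k$, put $m=v_k+D_k\xi_k\in[Q^{-7},1]$. Equations (A.5)–(A.8) give
$$v_{k+1}=-m+o(m),\qquad \pi_{k+1}=-D_k\xi_k+o(m),\qquad v_{k+2}=m+\beta_{k+1}D_k\xi_k+o(m).$$
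In these two steps, the correction in (A.8) is $O(1/\bar b)$. After them, the following relations hold at the current index:
$$|\zeta_{k-1}|\asymp|v_k|/\bar b,\qquad \pi_k=O(\bar\lambda|\zeta_{k-1}|),\qquad D_k\xi_{k-1}=(\mu_{k-1}+o(\bar\lambda))\zeta_{k-1}.\tag{A.11}$$
They imply (A.9). Since $\bar\lambda=o(\bar b)$, they also imply
$$\zeta_k=-(2+o(1))v_k/S_k,\qquad v_{k+1}=-(1+o(1))v_k.$$
Then (A.6)–(A.8) reproduce (A.11) at $k+1$. From then on $\zeta_{k-1}=-(1+o(1))\zeta_k$, so the constants in (A.11) do not grow.

Put $\chi_k=\mu_k+\mu_{k-1}\xi_k/\xi_{k-1}-\lambda_k$. Then $\pi_{k+1}=(\chi_k+o(\bar\lambda))\zeta_k$. After the first four steps, we obtain
$$\log\Big|\frac{v_{k+1}}{v_k}\Big|=\frac{2(\chi_k+\beta_k\chi_{k-1})+o(\bar\lambda)}{S_k},\qquad \frac{S_{k+1}}{1-\tau}=S_k+2(\chi_k+\lambda_k+o(\bar\lambda))\frac{\zeta_k^2}{\xi_k^2}.\tag{A.12}$$
By (A.10), the corrections to $S$ in one outer iteration total $O(\gamma Kh)$. They total at least $c\gamma Kh$ if $|v_k|\asymp\bar v$ and $\mu_k\ge\bar\lambda/100$. The factor $1-\tau$ removes only $O(\gamma Kh/C_0)$.

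**Step 3: controlling the amplitude.** We steer $\mu$ toward a *high* target $4\bar\lambda$ or a *low* target $\bar\lambda/50$. Throughout each outer iteration, set $\Gamma_{k+1}=\Gamma_k\pm\xi_k/1000$, with the sign that points toward the target at the restart. Recall that $\gamma$ is small and $Kh\le\bar\lambda$. After $O(\bar\lambda/(Kh))$ outer iterations, $\mu$ therefore stays within $\bar\lambda/100$ of the target.

Near the high target, $\chi_k\ge\bar\lambda$. Near the low target, $\chi_k+\beta_k\chi_{k-1}\le0.2\bar\lambda-\lambda_k$. By (A.10) and (A.12), $\log|v|$ respectively rises or falls by an amount $\asymp K\bar\lambda/\bar b$ per outer iteration.

Group the outer iterations into blocks of $\lceil\bar b/(K\bar\lambda)\rceil$. In each block, use the high target if $|v|<\bar v$ at its start, and the low target otherwise. By (4.6), reaching the target takes only a fraction $O(\gamma^3)$ of the block. So each block moves $\log|v|$ in the chosen direction by an amount $\asymp1$. After $O(\log Q)$ blocks, $|v|\asymp\bar v$ holds permanently.

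From then on, $S$ gains at least $c\gamma Kh$ per outer iteration. It reaches $2\bar b$ within a distance $O(\bar b/\gamma)=O(Q^5)$. Next, use the low target for $O(\log Q)$ blocks, until $v$, $\pi$ and $D$ are $O(Q^{-4})$. By (4.6), any $O(\log Q)$ blocks cover a distance $o(Q^5)$ and change $S$ by $o(\bar b)$.

**Step 4: exact cleaning.** This step needs only (A.9), a constant $\Gamma=O(\bar b)$, and $v,\pi,D=O(Q^{-4})$ at an index $k-1$ such that $k+1$ is a restart.

Take $\delta_{k-1}=\delta\in[-Q^{-3},Q^{-3}]$, and choose $\delta_k=O(Q^{-3})$ so that $v_{k+1}=0$. At both endpoints of the interval, each of $v_k$, $\pi_k$ and $D_k\xi_{k-1}$ equals $(1+o(1))\delta$. There, (A.5) and (A.7) give
$$D_{k+1}\xi_k=(1+\beta_k+\xi_k/\xi_{k-1}+o(1))\,\delta.$$
The unique minimizer $s_k$ depends continuously on $\delta$. Hence some $\delta$ gives $D_{k+1}=0$, and then $A_{k+1}=0$. The restart is clean. The corrections to $S$ in these two steps are $O(1/\bar b)$.

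In all four steps, $f_{k+1}-f_k=-\xi_k+\frac12(v_k+v_{k+1})\zeta_k=-(1+o(1))\xi_k$. Also, the first coordinate of $g_k+H_kv$ is always $-1$. The extension is therefore admissible and costs $O(Q^5)$. ∎

### A.5. Proof of Lemma 4.9

First run one outer iteration with $g=-e_1$, so that $b_k=S_k$. Let $\psi_k$ be the angle from $e_1$ to $s_k$, and put
$$\ell=\frac{Q^2}K,\qquad \underline h=\Big(\frac\gamma\sigma\Big)^{1/3}=\frac1{\gamma QK^{1/3}},\qquad \underline\lambda=\frac\gamma{\underline h},\qquad \psi_*=\frac1Q+\frac1{\ell\underline\lambda}.$$
Since $K\le Q$ and $\gamma\ge Q^{-3/4}$,
$$\psi_*\le2\gamma Q^{-1/12},\qquad \psi_*/\ell\le2\underline h.\tag{A.13}$$

A *round* starts at a restart. Choose a sign $\varsigma$ with $\varsigma\psi_{k-1}\ge0$, and prescribe $g_k=G(X_k)$, where
$$G=(1-\vartheta)(-1,0)+\vartheta(-\gamma,\varsigma),\qquad H_k=\begin{pmatrix}G_1'&G_2'\\G_2'&0\end{pmatrix}(X_k).$$
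The function $\vartheta(X)$ rises from $0$ to $1$ over a distance $\ell$, as a fixed smooth profile dilated by $\ell$. It stays at $1$ for $\lceil Q\ell\rceil$ steps and then returns to $0$ in the same way. The round ends at the next restart.

We perform $\lfloor c_1Q^5/\ell\rfloor$ rounds, for a small constant $c_1$. We show by induction that $b_k\asymp\bar b$ and $\psi_k=O(\psi_*)$.

*One step.* Write $q_k=(-q',q'')$. Then $(j+2)\gamma\le q'\le j+2$ and $0\le\varsigma q''\le j+2$. Also $W_k=O(1/\ell)=o(\underline\lambda)$. Let $s_\parallel$ and $s_\perp$ be the components of $s_k$ along $s_{k-1}$ and $u_k$. By (3.2), (4.4) and (A.13),
$$
\begin{aligned}
\lambda_ks_\parallel&=(1+o(1))q'+O(\|s_k\|/\ell),\\
(\lambda_k+b_k)s_\perp&=-q'\sin\psi_{k-1}-q''\cos\psi_{k-1}+O(|s_\parallel|/\ell).
\end{aligned}\tag{A.14}
$$
Since $K/\bar b=o(\underline h)$, it follows that
$$s_\parallel=(1+o(1))(q'/\sigma)^{1/3},\qquad |\phi_k|\le\frac{C}{\bar b}\Big(\frac{K^{2/3}}{\underline h}+\frac1\ell\Big)=O(K/Q^4).\tag{A.15}$$
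In particular $\lambda_k\ge c\underline\lambda$, so $B_k+\lambda_kI\succ0$.

*The direction.* An outer iteration advances by at least $cK^{4/3}\underline h\ge cK/Q$. A round therefore has $\asymp Q\ell$ steps, and it turns by $O(1/Q)$ in total.

If $\varsigma\psi_{k-1}$ exceeds a large multiple of $\psi_*$, then $q'\sin\psi_{k-1}$ dominates the error term in (A.14). In that case $\varsigma\phi_k<0$. In the opposite direction, $-\varsigma\psi_k\le C/Q$ throughout the round. Thus $\psi_k=O(\psi_*)$ is preserved over all rounds.

*The eigenvalue.* By (4.4) and (A.15), each step changes $b_k$ by $O(\bar b/Q^6)$. There are $\asymp c_1Q^6$ steps, so the total change is at most $\bar b/2$ for small $c_1$. This closes the induction.

To see that the total change is negative, note that (4.4) also gives
$$b_{k+1}\le b_k-c\bar b\phi_k^2+C/(\ell^2\bar b).$$
In each outer iteration spent entirely at $\vartheta=1$, (A.14) gives $|\phi_k|\ge cK/Q^4$ on the second half of the steps. These form a fixed fraction of all steps. Since $\bar b\ge Q^4$, the negative term dominates, and $b$ falls by at least $c\bar b/Q^2$.

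*Admissibility and cost.* By (A.13),
$$y_k-H_ks_k=O(\|s_k\|^2+\psi_*\|s_k\|/\ell)=O(\|s_k\|^2).$$
Moreover, $\|g_k\|\ge1/\sqrt2$ and $\|H_k\|=o(1)$. So (4.2) and (4.3) hold. Since $\psi_*=o(\gamma)$, every step lowers $f_k$.

In an outer iteration spent entirely at $\vartheta=1$, a step costs $O(\gamma K^{1/3}\underline h)=O(1/Q)$. The rest of a round has length $O(\ell)$. Each round thus costs $O(\ell)$, and all rounds together cost $O(Q^5)$.

*Return to a clean restart.* Finally, keep $g=-e_1$. Then $W_k=0$, $B_k=b_ku_ku_k^\top$ and
$$\tan\phi_k=-(1+o(1))\lambda_k\sin\psi_{k-1}/b_k.$$
After $O((\bar b/\bar\lambda)\log Q)$ steps, we have $|\psi_k|\le Q^{-10}$. This costs $o(Q^5)$ and lowers $b$ by $o(\bar b)$. Now $v=\pi=0$, $D=O(Q^{-5})$ and $A=O(Q^{-15})$. Step 4 of Appendix A.4, with $\Gamma=0$, gives a clean restart. It raises $S$ by at most $O(1/\bar b)$, which is less than the decrease found above. ∎
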